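\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xs}{X^{\star}}
\newcommand{\ts}{\theta_{\star}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lin}[1]{\|#1\|_{\rm line}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Reweighted Logarithmic Norm Minimization for\\ Exact Matrix Completion without Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reweighted non-convex penalties are widely used in low-rank matrix recovery. Their analysis usually ends with convergence to a stationary point, while the standard theory of exact recovery assumes incoherence. This paper studies a logarithmic norm model in which rows and columns are reweighted together with singular values. Let an arbitrary $m\times n$ matrix of rank $r$ be observed without noise, each entry independently with probability $p$, and put $N=m+n$. There is a number $\ts$, determined by the linear dependencies among the rows and among the columns, such that for $p\le\ts/2$ a completion of rank at most $r$ is, with high probability, not unique. We prove that if $p\ge Cr\ts\log^5N$ and the two parameters of the model are suitably chosen, then with high probability every stationary point of the model gives the true matrix. A reweighting algorithm reaches this matrix after finitely many exactly solved convex programs. For integer matrices their number is polynomial in $N$ and the bit length. The factor $r$ can be replaced by $\log(eR)$ whenever some weights of dynamic range $R$ reduce all leverage scores to $O(\ts)$.

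{\bf keywords}: matrix completion; reweighted nuclear norm; logarithmic quasi norm; leverage scores; stationary points
\end{abstract}

\section{Introduction}

Recovering a low-rank matrix from incomplete data is a basic task in recommendation systems, imaging and robust principal component analysis (RPCA) \cite{clmw}. In the absence of noise and outliers, one observes a matrix $\Xs\in\R^{m\times n}$ of rank $r$ on an index set $\Omega$ and would like to solve
\begin{equation*}
\min_X\ \rank(X),\quad{\rm s.t.}\ \PO(X-\Xs)=0,
\end{equation*}
where $\PO$ keeps the entries in $\Omega$. The usual convex relaxation replaces the rank by the nuclear norm \cite{cr,chen}. It recovers a $\mu$-incoherent $n\times n$ matrix from $O(\mu rn\log n)$ random entries \cite{yan,hariri}, which is optimal for the worst matrix of that class \cite{ct}.

Non-convex penalties are intended to recover more. Examples are the log-determinant heuristic \cite{fhb}, the reweighted nuclear norm \cite{mf} and factorized Schatten-$q$ quasi norms \cite{shang}. Qin and Zhang \cite{qz} gave factorization forms for weighted Schatten-$q$ and logarithmic norms. They stressed that the ideal weights depend on the unknown matrix, and proposed to learn them by the update $W=\max\{\Sigma,\epsilon\}$, where $\Sigma$ contains the current singular values. Their convergence analysis concerns KKT points for fixed weights. It leaves open whether learning the weights leads to $\Xs$, and how much can be gained in this way. For the related reweighted least squares method, local convergence is known under incoherence \cite{kv}. Results that exclude spurious local minima also assume incoherence \cite{glm}.

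However, incoherence is far from necessary for a given matrix. Multiplying rows and columns by nonzero numbers does not affect whether a completion is unique, but it can change $\mu$ drastically. For instance, take $\Xs=uu^T$ with $u=(n,1,\dots,1)^T\in\R^n$. It is determined by $O(n\log n)$ random entries. Yet erasing its corner entry leaves a matrix of rank two and norm $O(n^{3/2})$, whereas $\|\Xs\|\ge n^2$. For fixed $q\le1$ and large $n$, Schatten-$q$ minimization therefore fails whenever that one entry is unobserved.

Several works treat coherent matrices. Chen et al.\ \cite{cbsw} analyze sampling distributions and row and column weights that are matched to the leverage scores of $\Xs$. Wang et al.\ \cite{wzz} propose a practical procedure that estimates such weights from uniform samples. Kelner et al.\ \cite{kelner} complete $99\%$ of the rows and columns of an arbitrary low-rank matrix. They complete all of it under a quantitative regularity condition on the singular subspaces, which is again not invariant under rescaling. To our knowledge, no reweighting method has been shown to complete every matrix at a sampling rate close to the one at which that matrix becomes identifiable.

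We prove such a result. For $y\in\R^N$, indexed by the $N=m+n$ rows and columns, write $X[y]_{ij}=e^{-y_i-y_j}X_{ij}$. The model is
\begin{equation}\label{eq:model}
\min_{X,\ y\ge0}\ \Psi(X,y)=F(X[y])+\eta\sum_xy_x,\quad{\rm s.t.}\ \PO(X-\Xs)=0,
\end{equation}
where $\eta,\epsilon>0$ and
\begin{equation}\label{eq:f}
F(Y)=\sum_sf(\sigma_s(Y)),\qquad
f(\sigma)=\begin{cases}\sigma/\epsilon,&\sigma\le\epsilon,\\ 1+\log(\sigma/\epsilon),&\sigma>\epsilon.\end{cases}
\end{equation}
Since $f'(\sigma)=1/\max\{\sigma,\epsilon\}$, this is the logarithmic norm that belongs to the update of \cite{qz}. The new ingredient is the variable $y$.

Suppose that the entries are observed independently with probability $p$. The main contributions are as follows.
\begin{itemize}
\item Assume that some unknown row and column weights in $[1/R,1]$ reduce all leverage scores of $\Xs$ to at most $\theta$, and that
\[
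p\ge C\,\theta\,\min\{r,\log(eR)\}\log^5N .
\]
For $\eta$ in an explicit interval and $\epsilon$ small enough, with high probability every stationary point of \eqref{eq:model} has $X=\Xs$ (Theorem \ref{thm:main}). The sampling rate does not involve the condition number.
\item Under the same assumptions, an algorithm that alternates between two convex programs, each solved exactly, reaches $\Xs$ from any feasible starting point after an explicit number of rounds.
\item Every matrix admits such weights with $\theta=2\ts$, where $\ts$ is a combinatorial parameter, and uniqueness fails with high probability when $p\le\ts/2$ (Theorem \ref{thm:scaling}). Thus every matrix is completed within a factor $O(r\log^5N)$ of its own identifiability threshold (Corollary \ref{cor:all}). For bounded or polylogarithmic rank, this is optimal for each individual matrix up to logarithmic factors.
\end{itemize}

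The paper is organized as follows. Section \ref{sec:pre} fixes notation and recalls facts from matrix analysis. Section \ref{sec:scale} studies the effect of row and column weights on singular subspaces. Section \ref{sec:nsp} proves a null space property for entry sampling. Section \ref{sec:alg} presents the algorithm and proves exact recovery.

\section{Preliminaries}\label{sec:pre}

Throughout, $m,n\ge2$, $\Xs$ is a fixed matrix of rank $r\ge1$, and $\Omega$ contains each entry independently with probability $p$. A \emph{completion} is a matrix that agrees with $\Xs$ on $\Omega$. The letters $C,c$ denote positive absolute constants that may change from one occurrence to the next. A \emph{line} is a row or a column. We index lines by $x$, rows by $i$ and columns by $j$. For a vector $z$, $e^{z}$ denotes the diagonal matrix with entries $e^{z_i}$.

\begin{definition}
Let $P_X,Q_X$ be the orthogonal projections onto the column space and the row space of $X$. The leverage scores of $X$ are $\ell_i(X)=(P_X)_{ii}$ and $\ell_j(X)=(Q_X)_{jj}$. With $P^\perp=I-P$, put
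\[
\Pi_X(H)=P_X^\perp HQ_X^\perp,\qquad d(X,X')=\|P_X-P_{X'}\|_F+\|Q_X-Q_{X'}\|_F .
\]
\end{definition}

\begin{definition}
The matrix $\Xs$ is $(\theta,R)$-scalable if there is $y^\circ\in[0,\log R]^N$ such that $\ell_x(\Xs[y^\circ])\le\theta$ for all $x$. We also define
\[
\ts=\max_S\frac{r-\rank(\Xs\text{ with the lines in $S$ deleted})}{|S|},
\]
where $S$ ranges over the nonempty sets of rows and the nonempty sets of columns.
\end{definition}

A $\mu$-incoherent $n\times n$ matrix is $(\mu r/n,1)$-scalable. If any $r$ rows and any $r$ columns of an $n\times n$ matrix of rank $r$ are independent, then $\ts=r/n$, whatever its coherence. We always have $\ts\ge r/N$, and every nonzero matrix has a leverage score of at least $1/N$.

\begin{definition}
Let $\rho(H)$ be the largest Euclidean norm of a line of $H$. Let $\lin{H}$ be the minimum of $\sum_x\|H_x\|_F$ over all decompositions $H=\sum_xH_x$ in which $H_x$ is supported on the line $x$.
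\end{definition}

Estimating each $H_x$ separately gives
\begin{equation}\label{eq:line}
\|H\|_F\le\|H\|_*\le\lin{H},\quad \|H\|_F^2\le\rho(H)\lin{H},\quad
\|P_XHQ_X\|_*\le\max_x\sqrt{\ell_x(X)}\,\lin{H}.
\end{equation}
From $\|AB\|_*\le\|A\|_F\|B\|_F$ we obtain
\begin{equation}\label{eq:move}
\max\big\{\|\Pi_X(H)-\Pi_{X'}(H)\|_*,\ \|P_XHQ_X-P_{X'}HQ_{X'}\|_*\big\}\le d(X,X')\|H\|_F .
\end{equation}
Discarding off-diagonal blocks does not increase the nuclear norm, so
\begin{equation}\label{eq:pinch}
\|X+H\|_*\ge\|X\|_*-\|P_XHQ_X\|_*+\|\Pi_X(H)\|_* .
\end{equation}
For orthogonal projections $P,P'$, the decomposition by principal angles gives
\begin{equation}\label{eq:angles}
\|P-P'\|_*=2\|P^\perp P'\|_*+\tr(P-P'),\qquad \|P-P'\|_F^2=2\|P^\perp P'\|_F^2+\tr(P-P').
\end{equation}

The function $f$ in \eqref{eq:f} is increasing, concave and continuously differentiable, and $s\mapsto f(e^s)$ is convex. The following standard results therefore apply to it.

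\begin{lemma}[Chapters II and III of \cite{bhatia}]\label{lem:horn}
For non-increasing nonnegative sequences, write $a\prec b$ if $\prod_{s\le k}a_s\le\prod_{s\le k}b_s$ for all $k$. Then $\sigma(AB^T)\prec(\sigma_s(A)\sigma_s(B))_s$, and the ordered moduli of the eigenvalues of a square matrix $A$ are $\prec\sigma(A)$. If $a\prec b$, then $\sum_sf(a_s)\le\sum_sf(b_s)$.
\end{lemma}

\begin{lemma}[see \cite{lewis}]\label{lem:diff}
The function $\epsilon^{-1}\|\cdot\|_*-F$ is convex and differentiable. Hence $F$ is locally Lipschitz, and at a matrix with compact SVD $Y=U\Sigma V^T$ its directional derivative is
\[
F'(Y;G)=\langle Uf'(\Sigma)V^T,G\rangle+\epsilon^{-1}\|\Pi_Y(G)\|_* .
\]
\end{lemma}

\section{Rescaling Strategy}\label{sec:scale}

Rescaling preserves the rank and the zero pattern of a matrix. We first use it to make all lines short.

\begin{lemma}\label{lem:clip}
For every $H$ and $\rho>0$ there is $z\ge0$ such that all lines of $H[z]$ have norm at most $\rho$, with equality on $\cC=\{x:z_x>0\}$. In particular, $|\cC|\rho^2\le2\|H[z]\|_F^2$.
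\end{lemma}
\begin{proof}
These are the optimality conditions for the coercive function $\frac12\|H[z]\|_F^2+\rho^2\sum_xz_x$ on $z\ge0$.
\end{proof}

We call $H[z]$ the \emph{clipping} of $H$ at level $\rho$, and $\cC$ the clipped set. The next lemma shows that shrinking lines of small total leverage has little effect, however strongly they are shrunk.

\begin{lemma}\label{lem:few}
Let $X$ have rank $k$, with all nonzero singular values at least $\sigma$. Let $z\in\R^N$ and $\lambda=\sum_{z_x>0}\ell_x(X)$.
\begin{itemize}
\item[\rm(1)] At least $k-2\lambda$ singular values of $X[z]$ are $\ge\sigma/2$.
\item[\rm(2)] If $z\ge0$, then $d(X,X[z])\le2\sqrt\lambda$ and $\sum_x|\ell_x(X)-\ell_x(X[z])|\le2\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $X=U\Sigma V^T$ be a compact SVD, write $X[z]=D_1XD_2$, and split $\lambda=\lambda_1+\lambda_2$ into the contributions of rows and columns. Put $G_1=U^TD_1^2U$ and $G_2=V^TD_2^2V$.

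(1) Let $U_S$ consist of the rows with $z_i>0$. Then $G_1\succeq I-U_S^TU_S$ and $\tr U_S^TU_S=\lambda_1$, so at most $2\lambda_1$ eigenvalues of $G_1$ are below $1/2$. The same holds for $G_2$ with $\lambda_2$. The nonzero singular values of $X[z]$ are those of $G_1^{1/2}\Sigma G_2^{1/2}$. Raising the small eigenvalues of $G_1,G_2$ to $1/2$ changes this product by a matrix of rank at most $2\lambda$, and makes all $k$ singular values at least $\sigma/2$.

(2) We have $\|P_{X[z]}^\perp U\|_F^2\le\|U-D_1U\|_F^2\le\lambda_1$, and similarly for $V$. By \eqref{eq:angles}, $d(X,X[z])\le\sqrt{2\lambda_1}+\sqrt{2\lambda_2}\le2\sqrt\lambda$. Since $G_1,G_2\preceq I$, the score of a line with $z_x=0$ does not decrease. The total decrease of the scores is thus at most $\lambda$, and it equals the total increase.
\end{proof}

When all lines are rescaled, we control the subspace by the leverage that crosses the level sets of the weights. The argument adapts an idea of Hamilton and Moitra \cite{hm} for the Paulsen problem.

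\begin{lemma}\label{lem:cut}
Let $U\in\R^{m\times r}$ have orthonormal columns and let $z\in\R^m$. Let $P,P'$ project onto the ranges of $U$ and $e^{-z}U$, and put $\Phi(s)=\sum_{z_i>s}(P_{ii}-P'_{ii})$. Then $\Phi(s)\ge0$ for all $s$. If $\Phi(s)\le\varphi$ for all $s$, then for every $h\ge0$,
\[
\|P-P'\|_F^2\le\min\Big\{4r\varphi,\ \ 4(h+1)\varphi+2\sum_{|z_i|>h}(P_{ii}+P'_{ii})\Big\}.
\]
\end{lemma}
\begin{proof}
Rotate the columns of $U$ so that $U^Te^{-2z}U=\diag(e^{-2v_k})$. Then $U'_{ik}=e^{v_k-z_i}U_{ik}$ defines an orthonormal basis of the range of $P'$. The numbers $\Delta_{ik}=U_{ik}^2-(U'_{ik})^2$ satisfy $\sum_i\Delta_{ik}=0$ and $\Delta_{ik}(z_i-v_k)\ge0$. Hence, with $I_{ik}=[\min\{z_i,v_k\},\max\{z_i,v_k\})$,
\begin{equation}\label{eq:flow}
\Phi(s)=\sum_{i,k}\Delta_{ik}\big({\bf1}[z_i>s]-{\bf1}[v_k>s]\big)=\sum_{i,k}|\Delta_{ik}|\,{\bf1}[s\in I_{ik}]\ge0 .
\end{equation}
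By \eqref{eq:angles},
\[
\|P-P'\|_F^2\le2\|U-U'\|_F^2=2\sum_{i,k}|\Delta_{ik}|\tanh\frac{|I_{ik}|}2\le2\sum_{i,k}|\Delta_{ik}|\min\{1,|I_{ik}|\}.
\]
For small $\delta>0$, every nonempty $I_{ik}$ contains $v_k$ or $v_k-\delta$. Summing \eqref{eq:flow} over these $2r$ points gives the first bound. If $|z_i|\le h$, then $I_{ik}\cap[-h-1,h+1]$ has length at least $\min\{1,|I_{ik}|\}$. Integrating \eqref{eq:flow} over $[-h-1,h+1]$ accounts for these rows, and for the others we use $\sum_k|\Delta_{ik}|\le P_{ii}+P'_{ii}$.
\end{proof}

We can now identify $\ts$ as the infimum of the largest leverage score over all rescalings, and as an obstruction to completion. Parts (1)--(3) below are a version of known results on radial isotropic position \cite{barthe,forster} and on coherence-reducing weights \cite{cohen}.

\begin{theorem}\label{thm:scaling}
Let $\Xs=U\Sigma V^T$ be a compact SVD, and let $\omega$ be the smallest absolute value of a nonzero $r\times r$ minor of $U$ or $V$.
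\begin{itemize}
\item[\rm(1)] If $\Xs$ is $(\theta,R)$-scalable, then $\theta\ge\ts$.
\item[\rm(2)] For every $\eta>\ts$ there is $\bar y$ with $0\le\bar y_x\le\log(1/\omega)/(\eta-\ts)$ such that $\ell_x(\Xs[\bar y])\le\eta$ for all $x$, with equality if $\bar y_x>0$.
\item[\rm(3)] If $\Xs$ is $(\theta,R)$-scalable by means of $y^\circ$ and $\eta>\theta$, then $\bar y\le y^\circ$.
\item[\rm(4)] If $p\le\ts/2$, then with probability at least $1-2^{-\min\{m,n\}}$ there are infinitely many completions of rank at most $r$.
\end{itemize}
\end{theorem}
\begin{proof}
Row scores depend only on row weights, so we treat rows. Columns are symmetric. If deleting a set $S$ of rows lowers the rank by $k$, then the column space contains a $k$-dimensional space $\mathcal V$ of vectors supported on $S$.

(1) The existence of $\mathcal V$ implies $k\le\sum_{i\in S}\ell_i$. Apply this to $\Xs[y^\circ]$, which has the same $\ts$.

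(2) Let $g(y)=\frac12\log\det(U^Te^{-2y}U)+\eta\sum_iy_i$ for $y\ge0$. Then $g(0)=0$ and $\partial_ig=\eta-\ell_i(\Xs[y])$. Choose a basis $B$ among the rows of $U$ greedily, in order of increasing $y_i$. For each $s\ge0$, the number of $i\in B$ with $y_i>s$ is the rank lost by deleting $\{i:y_i>s\}$, so it is at most $\ts|\{i:y_i>s\}|$. Integration gives $\sum_{i\in B}y_i\le\ts\sum_iy_i$. By the Cauchy--Binet formula, $g(y)\ge\log\omega+(\eta-\ts)\sum_iy_i$. Thus $g$ has a minimizer, and it has the stated properties.

(3) Let $S=\{i:\bar y_i>y^\circ_i\}$. The inequality $\Phi(0)\ge0$ in Lemma \ref{lem:cut} gives $\eta|S|=\sum_S\ell_i(\Xs[\bar y])\le\sum_S\ell_i(\Xs[y^\circ])\le\theta|S|$. Hence $S$ is empty.

(4) Take $S$ with $k=\ts|S|$. By Markov's inequality, each column has fewer than $k$ observed entries in $S$ with probability at least $1/2$, independently of the other columns. For such a column, some nonzero $v\in\mathcal V$ vanishes on its observed entries. Any multiple of $v$ can be added to that column.
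\end{proof}

\section{A Null Space Property of Entry Sampling}\label{sec:nsp}

The kernel of $\PO$ contains matrices of rank one, so the usual null space property fails. This section proves a substitute. It holds for the whole kernel at once, which allows the algorithm to reuse the same observations in every round. The proof shows that a kernel element violating the inequality would have a large and briefly describable set of nonzero entries, and that $\Omega$ meets all such sets. Counting of this kind is used for the minrank of random graphs \cite{grw}, and the description by random projections follows \cite{av}.

\begin{lemma}\label{lem:count}
There is an absolute constant $C_1$ with the following property. Let $\beta=p/(C_1\log^3N)$, let $\bar X\ne0$ be a fixed matrix with all leverage scores at most $\beta$, and put $\nu(H)=\|\Pi_{\bar X}(H)\|_*$. With probability at least $1-N^{-10}$, every $H$ with $\PO H=0$ satisfies
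\[
\|H\|_F^2\le C\beta^{-1/2}\rho(H)\,\nu(H).
\]
\end{lemma}
\begin{proof}
Since $\beta\ge1/N$, we may assume that $N$ is large. Normalize $H\ne0$ so that $\rho(H)=\sqrt\beta$. Then $\|H\|_F^2\ge\beta$. Abbreviate $P=P_{\bar X}$, $Q=Q_{\bar X}$ and $\nu=\nu(H)$. Write
\[
H=T+AB^T,\qquad AB^T=\Pi_{\bar X}(H),\qquad\|A\|_F^2=\|B\|_F^2=\nu .
\]
Here $T$ is the orthogonal projection of $H$ onto $\mathcal T=\ker\Pi_{\bar X}$. Let $a_x$ be the row of $A$ or $B$ that belongs to the line $x$. Call $x$ \emph{bad} if $\|a_x\|^2>\beta$, and call an entry \emph{good} if it lies on no bad line. There are at most $2\nu/\beta$ bad lines, and they contribute at most $2\nu$ to $\|H\|_F^2$.

\smallskip\noindent{\bf Step 1: reduction to counting.}
Let $J=PH+HQ+AB^T=H+PHQ$. Then $\langle H,J\rangle\ge\|H\|_F^2$, $\|J\|_F\le2\|H\|_F$, and $|J_{ij}|\le3\beta$ on good entries. Let $H_0$ be $H$ with its good entries of modulus above $6\beta$ erased. We get $\|H\|_F^2\le\frac12\|H\|_F^2+2\|H_0\|_F\|H\|_F$, so $\|H\|_F^2\le16\|H_0\|_F^2$. Entries of modulus at most $\sqrt\beta/(4N)$ contribute at most $\beta/64\le\|H\|_F^2/64$. Therefore
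\begin{equation}\label{eq:levels}
\|H\|_F^2\le C\nu+C\sum_\tau\tau^2n_\tau .
\end{equation}
Here $n_\tau$ is the number of good entries with $|H_{ij}|>\tau$, and $\tau$ runs over the $O(\log N)$ numbers $3\beta2^{-s}\ge\sqrt\beta/(8N)$ with $s=0,1,\dots$

\smallskip\noindent{\bf Step 2: a short description.}
Fix $\tau$. We describe the bad lines, together with a matrix $\hat H$ that is within $\tau/2$ of $H$ on every good entry, by at most
\begin{equation}\label{eq:bits}
C\frac{\beta}{\tau^2}\big(\|H\|_F^2+\nu\log N\big)\log N
\end{equation}
bits. The decoding rule depends only on $\bar X$, $\beta$ and $\tau$. The list of bad lines fits this budget because $\tau\le3\beta$.

To describe $T$, let $V_{ij}$ be the projection of $e_ie_j^T$ onto $\mathcal T$, so that $\|V_{ij}\|_F^2\le2\beta$. Start from $\hat T=0$. While some entry of $T-\hat T$ has modulus above $\tau/4$, add $\pm\frac{\tau}{8\beta}V_{ij}$ to $\hat T$, with the sign of that entry. Each step lowers $\|T-\hat T\|_F^2$ by at least $\tau^2/(32\beta)$. There are thus at most $32\beta\|H\|_F^2/\tau^2$ steps, and each costs $O(\log N)$ bits.

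To describe $AB^T$, call a line \emph{active} if it is not bad and $\sqrt\beta\|a_x\|>\tau/4$. A good entry on an inactive line has $|\langle a_i,a_j\rangle|\le\tau/4$, and we estimate it by $0$. For active $x$, let $k_x=\lceil C_2\beta\|a_x\|^2\tau^{-2}\log N\rceil$ with $C_2\ge16$. Then $\log N\le k_x\le N^C$. Take independent standard Gaussian vectors $g_1,g_2,\dots$ For active $i,j$ and $k=\min\{k_i,k_j\}$, Bernstein's inequality gives
\[
\Big|\frac1k\sum_{s\le k}\langle g_s,a_i\rangle\langle g_s,a_j\rangle-\langle a_i,a_j\rangle\Big|\le C\|a_i\|\|a_j\|\sqrt{\frac{\log N}k}\le\frac\tau8
\]
with probability at least $1-N^{-3}$. The last step holds for large $C_2$ because $\max\{\|a_i\|,\|a_j\|\}\le\sqrt\beta$. Fix a realization for which all these inequalities hold and $|\langle g_s,a_x\rangle|\le N$ for all active $x$ and $s\le k_x$. Record the active lines, the integers $k_x$, and these inner products rounded to multiples of $\tau/(20N)$. Rounding changes each estimate by at most $\tau/8$. Each recorded number costs $O(\log N)$ bits, and $\sum_xk_x\le4C_2\beta\nu\tau^{-2}\log N$. The vectors $g_s$ are not needed for decoding. This proves \eqref{eq:bits}.

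\smallskip\noindent{\bf Step 3: the union bound.}
A description determines the set $\mathcal E$ of good entries with $|\hat H_{ij}|>\tau/2$. A fixed set $\mathcal E$ misses $\Omega$ with probability at most $e^{-p|\mathcal E|}$. Hence, with probability at least $1-N^{-10}$, for all $\tau$ and $b$, every set that is determined by $b$ bits and misses $\Omega$ satisfies $p|\mathcal E|\le2b+12\log N$.

The set obtained from $H$ has $|\mathcal E|\ge n_\tau$. It misses $\Omega$, because $H$ is nonzero on it. Since $\beta\|H\|_F^2/\tau^2\ge1/9$, the term $12\log N$ is absorbed by \eqref{eq:bits}. Now \eqref{eq:levels} gives
\[
\|H\|_F^2\le C\nu+C\frac{\beta\log^3N}p\big(\|H\|_F^2+\nu\big).
\]
For large $C_1$ we conclude that $\|H\|_F^2\le C\nu$, which is the claim under our normalization.
\end{proof}

\begin{theorem}\label{thm:nsp}
There is an absolute constant $c_1>0$ with the following property. Let $\bar X\ne0$ be a fixed matrix with all leverage scores at most $c_1p/\log^3N$. With probability at least $1-N^{-10}$,
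\begin{equation}\label{eq:nsp}
\|\Pi_{\bar X}(H)\|_*\ge\gamma\lin{H}\quad\text{whenever }\PO H=0,\qquad\text{where }\gamma=c_1\sqrt{p/\log^5N}.
\end{equation}
\end{theorem}
\begin{proof}
Work on the event of Lemma \ref{lem:count}, and let $\lambda=\max_x\ell_x(\bar X)$. Let $H_\rho=H[z]$ be the clipping of $H\ne0$ at level $\rho$, with clipped set $\cC_\rho$. The map $\Pi_{\bar X[z]}$ annihilates $T[z]$ for every $T\in\mathcal T$, so $\|\Pi_{\bar X[z]}(H_\rho)\|_*\le\nu(H)$. By \eqref{eq:move} and Lemmas \ref{lem:few}(2) and \ref{lem:clip},
\[
\nu(H_\rho)\le\nu(H)+2\sqrt{\lambda|\cC_\rho|}\,\|H_\rho\|_F\le\nu(H)+\sqrt{8\lambda}\,\|H_\rho\|_F^2/\rho .
\]
Apply Lemma \ref{lem:count} to $H_\rho$, which also vanishes on $\Omega$. For small $c_1$ the ratio $\lambda/\beta$ is small, and the last term can be absorbed. With $\Lambda=C\nu(H)/\sqrt\beta$ we obtain, for all $\rho>0$,
\begin{equation}\label{eq:weak}
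\|H_\rho\|_F^2\le\rho\Lambda,\qquad|\cC_\rho|\le2\Lambda/\rho .
\end{equation}
Take $\rho_s=2^{1-s}\rho(H)$ for $0\le s\le s_0=\lceil\log_2N\rceil+1$. Nothing is clipped at level $\rho_0$, so \eqref{eq:weak} gives $\rho(H)\le2\Lambda$.

Group the entries of $H$ by the first $s$ for which they lie on a line of $\cC_{\rho_s}$. The entries of group $s$ are unchanged in $H_{\rho_{s-1}}$. By the Cauchy--Schwarz inequality, this group has line norm at most $(|\cC_{\rho_s}|\,\|H_{\rho_{s-1}}\|_F^2)^{1/2}\le2\Lambda$. The entries that belong to no group are unchanged in $H_{\rho_{s_0}}$, so they have line norm at most $N\rho_{s_0}\le2\Lambda$. Hence $\lin{H}\le C\Lambda\log N$, which is \eqref{eq:nsp}.
\end{proof}

\section{Algorithm and convergence result}\label{sec:alg}

Let $X$ be a completion, let $y\ge0$, and let $Y=X[y]=U\Sigma V^T$ be a compact SVD. Following \cite{mf,qz}, define
\[
W_1=\max\{(YY^T)^{1/2},\epsilon\},\qquad W_2=\max\{(Y^TY)^{1/2},\epsilon\},
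\]
where the maximum acts on eigenvalues. By the factorization form of the nuclear norm \cite{rfp}, the corresponding weighted norm is
\begin{equation}\label{eq:W}
\|G\|_W:=\|W_1^{-1/2}GW_2^{-1/2}\|_*=\min_{G=AB^T}\frac12\big(\|W_1^{-1/2}A\|_F^2+\|W_2^{-1/2}B\|_F^2\big).
\end{equation}
We also need the weighted scores $\tilde\ell_i=\sum_sU_{is}^2\min\{\sigma_s/\epsilon,1\}$ and $\tilde\ell_j=\sum_sV_{js}^2\min\{\sigma_s/\epsilon,1\}$.

\begin{algorithm}[ht]
\caption{Matrix completion by row, column and singular value reweighting}\label{alg}
\begin{algorithmic}
\STATE {\bf Input.} The observed entries, parameters $\eta,\epsilon>0$, and a completion $X^0$, for example $\PO\Xs$.
\STATE For $t=0,1,\dots$ repeat the following steps.
\STATE {\bf Step 1.} Compute $y^t\in\arg\min_{y\ge0}\Psi(X^t,y)$, and form $W_1,W_2$ from $Y=X^t[y^t]$.
\STATE {\bf Step 2.} Compute $X^{t+1}\in\arg\min\big\{\|X[y^t]\|_W:\ \PO X=\PO\Xs\big\}$.
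\end{algorithmic}
\end{algorithm}

The next lemma shows that both steps of Algorithm \ref{alg} are convex programs and that neither increases $\Psi$.

\begin{lemma}\label{lem:mm}
\begin{itemize}
\item[\rm(1)] The function $\Psi(X,\cdot)$ is convex, and $y$ minimizes it over $y\ge0$ if and only if
\begin{equation}\label{eq:kkt}
\tilde\ell_x\le\eta\ \text{ for all }x,\qquad\tilde\ell_x=\eta\ \text{ if }y_x>0 .
\end{equation}
\item[\rm(2)] For every $G$ we have $F(G)-F(Y)\le\|G\|_W-\|Y\|_W$. Moreover, $F$ and $\|\cdot\|_W$ have the same directional derivatives at $Y$.
\end{itemize}
\end{lemma}
\begin{proof}
Convexity of $s\mapsto f(e^s)$ gives $f(\sqrt{ab})\le\frac12(f(a)+f(b))$.

(1) Let $Y_0=X[(y+y')/2]$. The matrix $Y_0Y_0^T$ is diagonally similar to $X[y]X[y']^T$. By Lemma \ref{lem:horn}, $\sigma(Y_0)\prec\big(\sqrt{\sigma_s(X[y])\sigma_s(X[y'])}\big)_s$, and so $F(Y_0)\le\frac12(F(X[y])+F(X[y']))$. This proves convexity. The derivative of $X[y]$ in $y_i$ is $-e_ie_i^TY$, which $\Pi_Y$ annihilates, and similarly for columns. Lemma \ref{lem:diff} then gives $\partial\Psi/\partial y_x=\eta-\tilde\ell_x$.

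(2) Take an optimal factorization $G=AB^T$ in \eqref{eq:W}. By Lemma \ref{lem:horn}, $F(G)\le\frac12(\tr f(AA^T)+\tr f(BB^T))$. The function $\tr f$ is concave on positive semidefinite matrices, with gradient $W_1^{-1}$ at $(YY^T)^{1/2}$. Since $\|Y\|_W=\sum_s\min\{\sigma_s/\epsilon,1\}$, this yields
\[
\tr f(AA^T)\le F(Y)+\|W_1^{-1/2}A\|_F^2-\|Y\|_W .
\]
Averaging with the same bound for $B$ proves the inequality. Finally, $W_1^{-1/2}YW_2^{-1/2}$ has the same singular vectors as $Y$. The directional derivative of $\|\cdot\|_W$ at $Y$ is therefore the expression in Lemma \ref{lem:diff}.
\end{proof}

A feasible pair $(X,y)$ is a \emph{stationary point} of \eqref{eq:model} if it satisfies \eqref{eq:kkt} and $F'(X[y];G)\ge0$ for all $G$ with $\PO G=0$. Every local minimizer is a stationary point.

From now on, assume that $\Xs$ is $(\theta,R)$-scalable by means of $y^\circ$. Put $\chi=\min\{r,\log(eR)\}$, and suppose that
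\begin{equation}\label{eq:param}
C_0\theta\le\eta\le\frac{p}{C_0\,\chi\log^5N},\qquad0<\epsilon\le\frac{\sigma_r(\Xs)}{2NR^2},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. Let $\bar X=\Xs[\bar y]$, with $\bar y$ from Theorem \ref{thm:scaling}(2). This matrix does not depend on $\Omega$ and is used only in the analysis.

The following deterministic lemma is the main step. Its proof moves the current matrix toward $\Xs$ along a clipped version of the error.

\begin{lemma}\label{lem:descent}
Assume \eqref{eq:param}, and assume that \eqref{eq:nsp} holds for $\bar X$. Let $X$ be a completion, let $y\ge0$ satisfy \eqref{eq:kkt}, and put
\[
\Gamma=\|X[y]\|_W-\min\big\{\|X'[y]\|_W:\ X'\text{ is a completion}\big\}.
\]
Then $\Gamma\ge\eta/4$, or $\Xs$ is the only completion that attains the minimum.
\end{lemma}
\begin{proof}
Dividing all matrices by $\epsilon$, we may assume that $\epsilon=1$. The constants $C$ below do not depend on $C_0$. By \eqref{eq:param}, we have $1/N\le\eta\le1/C_0$ and $\gamma\ge c_1\sqrt{C_0\chi\eta}$.

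Split the SVD of $Y=X[y]$ as $Y=L+E$, where $L$ collects the singular values that are at least $1$. Let $k=\rank L$ and $a=\|E\|_*$. Write $E=AB^T$ with the balanced factors given by its SVD, and let $a_x$ be their rows. Then
\begin{equation}\label{eq:split}
\tilde\ell_x=\ell_x(L)+\|a_x\|^2\le\eta,\qquad\|A\|_F^2=\|B\|_F^2=a .
\end{equation}
Clip $(X-\Xs)[y]$ at level $\sqrt\eta$, with vector $z$ and clipped set $\cC$. Put
\[
y'=y+z,\qquad Z=\Xs[y'],\qquad L'=L[z],\qquad E'=E[z].
\]
The clipped error is $H=L'+E'-Z$, and it vanishes on $\Omega$. Split the SVD of $Z$ as $Z_1+Z_2$, where $Z_1$ collects the singular values that are at least $N$. We measure the distance from the solution by
\[
\xi=a+w+u,\qquad w=\sqrt\eta\,\lin{H},\qquad u=\rank Z_2 .
\]
By Lemma \ref{lem:clip}, \eqref{eq:line} and Lemma \ref{lem:few}(2),
\begin{equation}\label{eq:basic}
\eta|\cC|\le2\|H\|_F^2\le2w,\qquad d(L,L')\le\sqrt{8w}.
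\end{equation}
Let $K=L'-Z=H-E'$. Since $\|E'\|\le1$ and $\|E'\|_*\le a$, we have $\|K\|_F\le\sqrt a+\sqrt w$ and $\|K\|_*\le a+\sqrt Nw$. Note also that $P_{L'}^\perp Z=-P_{L'}^\perp K$ and $ZQ_{L'}^\perp=-KQ_{L'}^\perp$.

\smallskip\noindent{\bf Step 1: subtracting $H$ removes the tail $E$.}
Let $Z_1^+$ be the pseudoinverse. From $Z_1=ZZ_1^+Z$ and $Z_2=ZQ_{Z_2}$ we get
\[
\|\Pi_{L'}(K)\|_*=\|\Pi_{L'}(Z)\|_*\le\frac{\|K\|_F^2}N+\|KQ_{Z_2}\|_*\le\frac{2(a+w)}N+u+\sqrt{uw}.
\]
By \eqref{eq:split}, rescaling by $z$ changes each of $A,B$ by at most $\sqrt{\eta|\cC|}$ in Frobenius norm. Hence $\|E-E'\|_*\le\sqrt{8wa}$. Now $\Pi_L(H)-E=\Pi_L(K)+\Pi_L(E'-E)$. Using \eqref{eq:move}, \eqref{eq:basic} and $N\ge16$, we obtain
\begin{equation}\label{eq:tail}
\|\Pi_L(H)-E\|_*\le\tfrac14a+C(w+u).
\end{equation}
Write $\tilde G=W_1^{-1/2}GW_2^{-1/2}$ for any $G$. In the block decomposition given by the singular vectors of $L$ and their complements, $W_1^{-1/2}$ and $W_2^{-1/2}$ are block diagonal. They are contractions on the first block and the identity on the second. Thus
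\[
\tilde Y-\tilde H=\begin{bmatrix}I_k\\-\tilde H_{21}\end{bmatrix}\begin{bmatrix}I_k&-\tilde H_{12}\end{bmatrix}
+\begin{bmatrix}-\tilde H_{11}&0\\0&E-\Pi_L(H)-\tilde H_{21}\tilde H_{12}\end{bmatrix}.
\]
The first term has nuclear norm at most $k+\frac12\|H\|_F^2$. Also $\|\tilde H_{21}\tilde H_{12}\|_*\le\frac12\|H\|_F^2$, and $\|\tilde H_{11}\|_*\le w$ by \eqref{eq:line} and \eqref{eq:split}. We have $\|Y\|_W=k+a$, and $Y-H=X'[y]$ for a completion $X'$. Therefore
\begin{equation}\label{eq:gain}
\Gamma\ge\tfrac34a-C(w+u).
\end{equation}
The next three steps show that $w$ and $u$ are small fractions of $\xi$.

\smallskip\noindent{\bf Step 2: the computed scores approximate those of $Z$.}
By Lemma \ref{lem:few}(1), at least $k-4w$ singular values of $L'$ are $\ge1/2$. Since $L'=Z+K$, there are at most $r+4\|K\|_F^2$ such values. Hence $k\le r+12\xi$. Moreover,
\[
\|P_{L'}^\perp P_Z\|_*\le\|P_{L'}^\perp ZZ_1^+\|_*+u\le\|K\|_*/N+u\le\xi .
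\]
By \eqref{eq:angles}, and by the same argument for the row spaces,
\begin{equation}\label{eq:proj}
\|P_{L'}-P_Z\|_*\le14\xi,\qquad\|Q_{L'}-Q_Z\|_*\le14\xi .
\end{equation}
The nuclear norm of a difference of projections bounds both the $\ell_1$ norm of its diagonal and its squared Frobenius norm. Together with \eqref{eq:split}, \eqref{eq:basic} and Lemma \ref{lem:few}(2), this gives
\begin{equation}\label{eq:scores}
\sum_x|\tilde\ell_x-\ell_x(Z)|\le C\xi,\qquad d(L,Z)\le C\sqrt\xi .
\end{equation}

\smallskip\noindent{\bf Step 3: few lines are shrunk too much.}
Let $S=\{x:y'_x>y^\circ_x\}$. The inequality $\Phi(0)\ge0$ of Lemma \ref{lem:cut}, applied to the rows and to the columns of $\Xs[y^\circ]$, gives $\sum_S\ell_x(Z)\le\theta|S|$. On the other hand, every $x\in S\setminus\cC$ has $y_x>0$, and hence $\tilde\ell_x=\eta$. By \eqref{eq:basic} and \eqref{eq:scores}, $\eta|S|\le C\xi+\theta|S|$, so that
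\begin{equation}\label{eq:S}
\eta|S|\le C\xi .
\end{equation}
By \eqref{eq:param}, $\sigma_r(\Xs[y^\circ])\ge\sigma_r(\Xs)/R^2\ge2N$. Lemma \ref{lem:few}(1), applied to $\Xs[y^\circ]$ and $y'-y^\circ$, now gives
\begin{equation}\label{eq:u}
u\le2\theta|S|\le C\xi/C_0 .
\end{equation}

\smallskip\noindent{\bf Step 4: the null space property carries over to $L$.}
Apply Lemma \ref{lem:cut} to the column space of $\bar X$ and the row part of $\zeta=y'-\bar y$. Then
\[
\Phi(s)=\sum_{\zeta_i>s}\big(\ell_i(\bar X)-\ell_i(Z)\big)=\sum_{\zeta_i\le s}\big(\ell_i(Z)-\ell_i(\bar X)\big).
\]
For $s\ge0$, every row $i\notin\cC$ in the first sum has $y_i>0$, so $\ell_i(\bar X)\le\eta=\tilde\ell_i$. For $s<0$, every row in the second sum has $\bar y_i>0$, so $\ell_i(\bar X)=\eta\ge\tilde\ell_i$. In both cases, \eqref{eq:basic} and \eqref{eq:scores} give $\Phi(s)\le C\xi$.

By Theorem \ref{thm:scaling}(3), $0\le\bar y\le y^\circ\le\log R$. Every row with $|\zeta_i|>\log R$ therefore lies in $S$, and $\sum_S(\ell_x(\bar X)+\ell_x(Z))\le2\eta|S|\le C\xi$ by \eqref{eq:S}. Lemma \ref{lem:cut} with $h=\log R$ gives $\|P_{\bar X}-P_Z\|_F^2\le C\chi\xi$. The same holds for the row spaces. With \eqref{eq:scores} we get $d(L,\bar X)\le C\sqrt{\chi\xi}$. By \eqref{eq:nsp} and \eqref{eq:move},
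\begin{equation}\label{eq:transfer}
\|\Pi_L(G)\|_*\ge\gamma\lin{G}-C\sqrt{\chi\xi}\,\|G\|_F\qquad\text{whenever }\PO G=0 .
\end{equation}
Take $G=H$. We have $\|H\|_F\le\sqrt\xi$, and $\|\Pi_L(H)\|_*\le C\xi$ by \eqref{eq:tail}. Hence $\gamma w/\sqrt\eta\le C\sqrt\chi\,\xi$, which gives $w\le C\xi/\sqrt{C_0}$. Combining this with \eqref{eq:gain} and \eqref{eq:u}, we find for large $C_0$ that
\[
\Gamma\ge\tfrac34\xi-C(w+u)\ge\xi/2 .
\]

\smallskip\noindent{\bf Step 5: a small gain forces exact recovery.}
Suppose that $\Gamma<\eta/4$. Then $\xi<\eta/2$, and $\cC$ is empty by \eqref{eq:basic}. Thus $L'=L$ and $Z=\Xs[y]=Y-H$. Since $14\xi<1$, \eqref{eq:proj} forces $k=r$. The matrix $\tilde L$ has $r$ singular values equal to $1$ and the same singular subspaces as $L$. The matrix $\tilde Z$ has rank $r$, and $\|\tilde Z-\tilde L\|_F=\|E-\tilde H\|_F\le2\sqrt\xi$. Hence $\|P_{\tilde Z}^\perp P_L\|_F=\|P_{\tilde Z}^\perp\tilde L\|_F\le2\sqrt\xi$, and similarly for the row spaces. By \eqref{eq:angles}, $d(L,\tilde Z)\le6\sqrt\xi$.

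Let $G\ne0$ vanish on $\Omega$. By \eqref{eq:pinch}, \eqref{eq:move} and the block form of $W_1,W_2$,
\[
\|Z+G\|_W-\|Z\|_W\ge\|\Pi_L(G)\|_*-\|P_LGQ_L\|_*-12\sqrt\xi\,\|G\|_F .
\]
By \eqref{eq:transfer} and \eqref{eq:line}, the right-hand side is at least $(\gamma-C\sqrt{\chi\eta})\lin{G}$, which is positive for large $C_0$. So $\Xs$ is the unique minimizer.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Xs$ be a $(\theta,R)$-scalable matrix of rank $r$, let each entry be observed independently with probability $p$, and let $\eta,\epsilon$ satisfy \eqref{eq:param}. With probability at least $1-N^{-10}$ the following statements hold.
\begin{itemize}
\item[\rm(1)] Problem \eqref{eq:model} has a global minimizer, and every stationary point $(X,y)$ satisfies $X=\Xs$.
\item[\rm(2)] For every initial completion $X^0$, Algorithm \ref{alg} gives $X^t=\Xs$ for all $t>4F(X^0)/\eta$. In particular, this holds for all $t>4N^2\big(1+\log(1+\|X^0\|/\epsilon)\big)$.
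\end{itemize}
\end{theorem}
\begin{proof}
The leverage scores of $\bar X$ are at most $\eta\le c_1p/\log^3N$. By Theorem \ref{thm:nsp}, \eqref{eq:nsp} holds with the stated probability, and we work on that event.

(1) The function $\Psi$ is continuous and coercive on the feasible set, so it has a minimizer. Let $(X,y)$ be stationary. By Lemma \ref{lem:mm}(2), the convex function $\|\cdot\|_W$ has no feasible descent direction at $X[y]$. Hence $X$ attains the minimum in Lemma \ref{lem:descent} and $\Gamma=0$. That lemma gives $X=\Xs$.

(2) Let $\Gamma_t$ be the value of $\Gamma$ at $(X^t,y^t)$. By Lemma \ref{lem:mm},
\[
0\le\Psi(X^{t+1},y^{t+1})\le\Psi(X^{t+1},y^t)\le\Psi(X^t,y^t)-\Gamma_t,
\]
and $\Psi(X^0,y^0)\le F(X^0)$. So $\Gamma_t<\eta/4$ for some $t\le4F(X^0)/\eta$, and then $X^{t+1}=\Xs$ by Lemma \ref{lem:descent}. Whenever $X^t=\Xs$, part (1) shows that $(X^t,y^t)$ is a global minimizer. Then $\Gamma_t=0$ and $X^{t+1}=\Xs$ again. The last assertion follows from $\eta\ge1/N$ and \eqref{eq:f}.
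\end{proof}

\begin{corollary}\label{cor:all}
Let $\Xs$ be any matrix of rank $r\ge1$. Suppose that $p\ge2C_0^2\,r\,\ts\log^5N$, and take $\eta=p/(C_0r\log^5N)$. Then the conclusions of Theorem \ref{thm:main} hold for every $\epsilon$ below a positive bound that depends only on $\Xs$. Moreover:
\begin{itemize}
\item[\rm(1)] Suppose that, at some sampling rate $p_0$, $\Xs$ is the only completion of rank at most $r$ with probability at least $1/2$. Then $p\ge4C_0^2\,r\,p_0\log^5N$ suffices.
\item[\rm(2)] If $\Xs$ has integer entries of modulus at most $2^b$, one may take $\epsilon=(N2^b)^{-4N}$. Started from $\PO\Xs$, the algorithm then reaches $\Xs$ within $O(N^3(b+\log N))$ rounds.
\end{itemize}
\end{corollary}
\begin{proof}
By Theorem \ref{thm:scaling}(2), $\Xs$ is $(2\ts,R)$-scalable with $\log R=\log(1/\omega)/\ts$. Since $\chi\le r$, \eqref{eq:param} holds for small $\epsilon$. In (1), Theorem \ref{thm:scaling}(4) gives $p_0>\ts/2$.

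For (2), let $M$ consist of $r$ independent columns of $\Xs$. Up to sign, the $r\times r$ minors of $U$ are those of $M$ divided by $\det(M^TM)^{1/2}\le(N2^b)^r$, and similarly for $V$. Hence $\omega\ge(N2^b)^{-r}$, and $\ts\ge r/N$ gives $R\le(N2^b)^N$. The product of the nonzero singular values of an integer matrix is at least $1$, so $\sigma_r(\Xs)\ge(N2^b)^{-N}$. The stated $\epsilon$ therefore satisfies \eqref{eq:param}, and Theorem \ref{thm:main}(2) bounds the number of rounds.
\end{proof}

Theorem \ref{thm:main} shows that, in noiseless completion, good weights only have to exist and need not be known in advance. For example, let $\Xs=D_1X_0D_2$, where $X_0\in\R^{n\times n}$ is $\mu$-incoherent and $D_1,D_2$ are unknown positive diagonal matrices of polynomial dynamic range. Then $O(\mu rn\log^6n)$ entries suffice for every rank, although the coherence of $\Xs$ may be of order $n/r$.

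Some questions remain open. We do not know whether the factor $\chi$, which comes only from Lemma \ref{lem:cut}, can be removed. The powers of $\log N$ have not been optimized, and for matrices that are already incoherent the nuclear norm bounds of \cite{yan,hariri} are smaller. Finally, the analysis assumes exact observations and exact solutions of the convex subproblems. It does not cover noise or the gross errors of the RPCA model.

\end{document}
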